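# A Predictor for Free-Floating Target Motion with Unknown Inertia: Two Flips Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the pose of a torque-free rigid satellite (Target) can be predicted through a measurement outage when its inertia, velocity and center of mass are unknown. Poses are sampled on $[0,T]$ with error at most a known $\delta$. We assume that the tracked frame lies within a known distance of the center of mass, that there are sufficiently many samples, and that the rotation per sample is sufficiently small. No excitation is assumed. Firstly, we construct a predictor whose error over an outage of length $T$ is at most $C\delta$, with one constant $C$ for all bodies, unless the first or second flip of the intermediate axis falls in or shortly after the outage. Secondly, once two flips lie in $[0,T]$, its attitude error at every later time $t$ is at most $C\delta\,(t/T)\min\{t/T,\chi\}$, where $\chi$ is the inertia ratio. For $\chi\ge2$ and small $\delta$, this order is optimal. Finally, every predictor can be made to fail at both of the first two flips of any triaxial body, even if it knows the inertia. The constants are absolute but are not computed.

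## I. Introduction

Robotic capture of a non-cooperative Target requires a prediction of its motion. The approach is planned in advance, and the camera may lose the Target through occlusion or poor lighting. The available data are past noisy poses, and the mass distribution is rarely known well. One therefore needs to know when such a prediction can be trusted, and for how long.

For known inertia, Salcudean [2] gave a globally convergent angular velocity observer. Mishra, De Stefano, Giordano and Ott [1] designed a pose-only observer on $\mathrm{SE}(3)$ that evolves as a rigid body, so that it can serve as a predictor when measurements stop. Their stability analysis assumes exact inertia and exact, continuous measurements. Noise and inertia errors are examined numerically and experimentally, and no bound is given for an outage.

For unknown inertia, the usual approach is to identify the inertia ratios and then propagate the model [3]–[6]. Identification needs excitation, since the inertia is not uniformly observable [7]. In the closest recent work, Kobayashi and Putkaradze [6] obtain accurate long predictions in simulation. Their sensitivity analysis shows that the inertia error grows like the inverse of the nutation amplitude near a stable spin, and that accuracy also degrades near the separatrix. There the body performs the flips of the tennis racket effect [8], [9]. To our knowledge, no bound on the prediction error has been proved that is uniform across these degenerate cases.

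We show that prediction does not require identification. There are three contributions.

1. We prove that two free motions that are $\delta$-close on $[0,T]$ remain $C\delta$-close on $[0,2T]$, up to an explicit term for an approaching first or second flip (Theorem 1). The two bodies may have different inertias and arbitrary speeds.
2. Under a sampling assumption, we obtain a predictor with the same guarantee. After two flips, its pose error grows at most quadratically in time. Its attitude error then grows at most linearly if the inertia ratio is bounded (Theorem 2).
3. We prove that neither of the two exceptional flips can be removed, and that the attitude growth law is optimal for small noise (Theorems 3 and 4).

Theorem 1 is an analogue for the rigid body of the Turán–Nazarov inequality for exponential sums [10]. Its proof borrows several known ideas. The separation of a uniform rotation about the angular momentum goes back to Sylvester [11]. The expansion of elliptic functions in sech pulses is classical [12], and [9] relates flips to control pulses. Noetherian arguments for analytic families are used in the manner of Bautin and of [13]. Lemma 5 is a stable, non-commutative form of the periodicity argument of Fine and Wilf [14]. The predictor is of set-membership type [15]. The main new difficulty is uniformity near the separatrix, where the family of motions is not compact and the period may exceed the observation time.

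Sec. II describes the motion and sec. III states the problem. The predictor is analyzed in sec. IV, and the lower bounds are proved in sec. V. Sec. VI concludes. The lemmas are collected in the Appendix.

## II. Free-Floating Motion on SE(3)

### A. Notations and definitions

A pose is $g=(R,p)$, and $x_\times$ is the skew-symmetric matrix of $x\in\mathbb R^3$. We write $|\cdot|$ for the Euclidean or operator norm and $\|f\|_I=\sup_I|f|$. The diameter of $f(I)$ is $\operatorname{osc}_If$. The distance between poses is
$$d(g,\tilde g)=|R-\tilde R|+|p-\tilde p|.$$
The letters $c,C$ denote positive constants that may change from line to line.

**Def. 1** (*Free motion*). A free motion is a curve $g(s)$, $s\in\mathbb R$, with
$$\dot R=R\omega_\times,\qquad J\dot\omega=J\omega\times\omega,\qquad p=p_0+v_0s+Rr,\quad |r|\le1. \tag{1}$$
Here $J$ is a symmetric positive definite matrix whose eigenvalues satisfy the triangle inequalities.

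The constant vector $r$ is the offset of the tracked frame from the center of mass. The bound on $r$ fixes the unit of length. The angular momentum $L=RJ\omega$ is constant.

Let $J_i$ and $e_i$ be the principal moments and axes, with $J_2$ the intermediate moment, and let $\omega_i=e_i\cdot\omega$. For an axisymmetric body, $e_2$ is any fixed equatorial axis. The inertia ratio is $\chi=\max J_i/\min J_i$.

**Def. 2** (*Flip*). A motion is *steady* if $\omega$ is constant. A *flip* of a non-steady motion is a time at which $\omega_2=0$. Steady motions have no flips.

Near the separatrix, a flip is the midpoint of a sudden reversal of the intermediate axis. Elsewhere it is a phase of the ordinary nutation.

### B. Kinematics and dynamics

By Lemma 1, every free motion can be written with a constant vector $\xi$ as
$$R(s)=e^{s\xi_\times}Q(s),\qquad \dot Q=Qw_\times . \tag{2}$$
It has a *flip rate* $\mu$, a *flip spacing* $\tau$ and a frequency $\Omega$. There are three cases.

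- For a steady motion, $w=0$, $\mu=\Omega=0$ and $\tau=\infty$.
- For a non-steady motion of an axisymmetric body, $w$ is constant, $\mu=0$ and $\Omega=|w|=\pi/\tau$.
- For a non-steady motion of a triaxial body,
$$w(s)=\sum_j\mu\operatorname{sech}\big(\mu(s-t_j)\big)\,b_j . \tag{3}$$
The $t_j=t_0+j\tau$, $j\in\mathbb Z$, are the flips, and the $b_j=b_{j+2}$ are unit vectors. On the separatrix there is a single term and $\tau=\infty$.

We call the terms of (3) *pulses*. In all cases,
$$\max\{\mu,\pi/\tau\}\le\Omega\le\mu+\pi/\tau,\qquad |w|\le\Omega\le\sup|\omega| . \tag{4}$$
If $\tau<\infty$, then $\omega$ has period $2\tau$.

The class of free motions is invariant under shifts and rescalings of time and under constant left rotations. For any two solutions of the second equation in (2),
$$\Big|\frac{d}{ds}\big(\tilde QQ^T\big)\Big|=|w-\tilde w| . \tag{5}$$

## III. Problem Formulation

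### A. Measurement model

The measurements are poses $y_0,\dots,y_n$ satisfying
$$d\big(y_k,g(kh)\big)\le\delta,\qquad T=nh . \tag{6}$$
A *predictor* is any map that assigns a pose to these measurements and a time $t\ge T$.

**Assumption 1.** The noise level $\delta>0$ and a bound $\bar\omega\ge\sup|\omega|$ are known. Moreover, $h\bar\omega\le c_0$ and $n\ge n_0$, where $c_0,n_0$ are the absolute constants of Lemma 3.

### B. Pending flip and risk

**Def. 3.** A motion is *settled* on $[0,T]$ if it is steady or has at least two flips in $[0,T]$. If it is not settled, its *pending flip* $t_*$ is its first flip after $T$. We put $t_*=\infty$ if the motion is settled or has no flip after $T$.

Thus a pending flip is always the first or second flip since observation began. For $t\ge T$, define the *tail* $\varepsilon$ and the *risk* $\varrho$ by
$$\varepsilon=e^{-\mu(t_*-t)},\qquad \varrho(g)=\min\big\{\delta e^{\kappa\mu(t-T)},\ \delta+\varepsilon\big\}, \tag{7}$$
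with $\varepsilon=0$ if $t_*=\infty$. The absolute constant $\kappa$ is fixed in Theorem 1. We always have $\varrho\ge\delta$, with equality for settled motions and for axisymmetric bodies.

### C. Error between two motions

A tilde marks the quantities of a second free motion $\tilde g$. Let
$$D(t)=\sup_{0\le s\le t}d\big(g(s),\tilde g(s)\big).$$
The position error splits as
$$p-\tilde p=(R-\tilde R)\tilde r+f,\qquad f(s)=a_0+a_1s+R(s)a, \tag{8}$$
where $a=r-\tilde r$ and $a_0,a_1$ are constant. We have $|a|\le2$ and $\|f\|_{[0,T]}\le D(T)$. It therefore suffices to bound $R-\tilde R$ and $f$.

## IV. Predictor Design

### A. The predictor

Let $\mathcal A$ be the set of free motions, of any inertia and offset, that satisfy (6) and $\sup|\omega|\le\bar\omega$. It contains the true motion. Select $\hat g\in\mathcal A$ as follows.

1. If $\mathcal A$ contains a motion that is settled on $[0,T]$, take any such motion.
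2. Otherwise, take any $\hat g$ with $\varrho(\hat g)\le2\inf_{\mathcal A}\varrho$.

The prediction is $\hat g(t)$. The selection matters, because an arbitrary member of $\mathcal A$ may contain an imminent flip for which the data give no evidence.

### B. Error over one doubling

**Proposition 1.** There is an absolute constant $C_0\ge2$ such that, for any two free motions and $0<T\le t\le2T$,
$$D(t)\le C_0\big(D(T)+\varepsilon^\circ+\tilde\varepsilon^\circ\big). \tag{9}$$
Here $\varepsilon^\circ=0$ if $\mu(t-T)\le1$, and $\varepsilon^\circ=\min\{1,\varepsilon\}$ otherwise.

*Proof.* Rescale time so that $T=1$, and let $\eta$ be the bracket in (9). Suppose that the claim fails. Then there is a sequence of pairs of motions and times $t$ whose $k$-th member has $D(t)>k\eta$.

The affine part of $p-\tilde p$ is at most $D(1)+2$ on $[0,1]$, so $D(t)\le C(1+\eta)$. Hence $\eta\to0$. We obtain a contradiction by showing that $D(t)=O(\eta)$ along a subsequence.

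We omit the index $k$ and pass to subsequences freely. In this proof, constants may depend on the sequence but not on $k$. Given a sequence of lengths $\ell$, call a motion

- *regular at scale $\ell$* if $\Omega\ell=O(1)$ or $\tau/\ell\to0$;
- *sharp at scale $\ell$* if $\mu\ell\to\infty$ and $\tau\ge c\ell$.

By (4), one of these holds along a subsequence. The proof has five parts.

**Part 1: Regular motions.** Suppose that both motions are regular at scale $\ell$, and let $I\subset I'$ be intervals with lengths comparable to $\ell$. Then
$$\|R-\tilde R\|_{I'}\le C\|R-\tilde R\|_I,\qquad \|f\|_{I'}\le C\|f\|_I . \tag{10}$$
The second inequality needs only $g$ to be regular.

To prove this, rescale so that $I=[0,1]$. If $\Omega$ and $\tilde\Omega$ are bounded, use Lemma 4. If $\tau,\tilde\tau\to0$, use Lemma 5(b).

In the mixed case, say $\tau\to0$ with $\tilde\Omega$ bounded, consider the function $H$ of Lemma 5(a). It is the difference of two attitude motions of frequency $\tilde\Omega$. Lemma 4 extends its bound from $[0,2/3]$ to any bounded interval, and Lemma 5(a) then gives the claim.

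For $f$, use Lemma 4 or Lemma 5(c).

**Part 2: A sharp motion close to a regular one is almost steady.** Suppose that $R$ is sharp and $\tilde R$ is regular at a scale $\ell\le1$, and that $\|R-\tilde R\|_{[0,1]}=O(\eta)$. We claim that $R$ is within $O(\eta)$ of a steady rotation on $[0,t]$.

Choose $s_0\in[0,1]$ and a flip $t_j$ of $R$ that minimize $|s_0-t_j|$, and put $\alpha=e^{-\mu|s_0-t_j|}$. Let $\tau\ge c\ell$ with $c\le1$. Let $I'\subset[0,1]$ be an interval of length $c\ell/3$ with endpoint $s_0$, and let $I$ be its half farther from $s_0$.

Every other flip is at distance at least $|s_0-t_j|+c\ell/3$ from $I'$. The other pulses therefore have total integral $o(\alpha)$ on $I'$. Since $\int_x^\infty\operatorname{sech}=2\arctan e^{-x}$, (5) gives
$$Q(s)=Q(s_0)\exp\big(\pm2\arctan(\alpha)\,b_{j\times}\big)+o(\alpha),\qquad s\in I,$$
with one fixed sign.

Take $s_1\in I$ and the steady rotation $S(s)=e^{s\xi_\times}Q(s_1)$. Then $\|R-S\|_I=o(\alpha)$, whereas eventually $|R(s_0)-S(s_0)|\ge\alpha$. Both $S$ and $\tilde R$ are regular, so (10) yields $\alpha\le O(\eta)+o(\alpha)$. Thus $\alpha=O(\eta)$. In particular, $R$ has no flip in $[0,1]$.

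On $[0,t]$, the pulses centered before $0$ have integral $O(\alpha)$, and those centered after $1$ have integral $O(\varepsilon)$. If $\mu(t-1)\le1$, then $\varepsilon\le e\alpha$. Otherwise $\varepsilon\le\eta$, because $\eta<1$. Hence $\int_0^t|w|=O(\eta)$, which proves the claim.

**Part 3: Reduction.** We first list the cases in which $\|R-\tilde R\|_{[0,t]}=O(\eta)$ already follows.

- If both motions are regular at scale $1$, apply (10).
- If exactly one is sharp at scale $1$, replace it by a steady rotation using Part 2, and apply (10).
- Suppose that both are sharp at scale $1$ and, say, $\mu/\tilde\mu\to\infty$. At scale $1/\tilde\mu$, $R$ is sharp and $\tilde R$ is regular by (4). Part 2 replaces $R$ by a steady rotation, and the previous case applies.
- Suppose that both are sharp at scale $1$, that $\mu$ and $\tilde\mu$ are comparable, and that $\mu(t-1)=O(1)$. Both are regular at scale $1/\mu$. Apply (10) with $I=[1-1/\mu,1]$ and $I'=[1-1/\mu,t]$.

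In the same way, (10) bounds $f$ if $g$ is regular at scale $1$, or if it is sharp at scale $1$ with $\mu(t-1)=O(1)$.

For each of $R-\tilde R$ and $f$, one case remains. The motions involved are sharp at scale $1$, their rates are comparable, and $\mu(t-1)\to\infty$. Their tails are then at most $\eta$. Only $g$ is involved in $f$.

**Part 4: Removing the spin.** For the attitude, put
$$E=\tilde QQ^T,\qquad F=e^{-s\tilde\xi_\times}e^{s\xi_\times},\qquad u=w-\tilde w .$$
For $f$, put
$$E=Qa,\qquad F=-e^{-s\xi_\times}(a_0+a_1s),\qquad u=w\times a .$$
In both cases the quantity to be bounded is $|E-F|$. It is at most $\eta$ on $[0,1]$, and $|\dot E|=|u|$.

Only boundedly many flips lie in $[-1,2]$. So there is an interval $I_q\subset[0,1]$ of length at least $c$, at distance at least $c$ from $0$, from $1$ and from all flips. Lemma 4, applied to $F$ minus one of its values on $I_q$, gives
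$$\operatorname{osc}_{[0,2]}F\le C\operatorname{osc}_{I_q}F\le C\Big(\eta+\int_{I_q}|u|\Big).$$
Therefore $\|E-F\|_{[0,t]}\le C\big(\eta+\int_0^t|u|\big)$, and it remains to prove
$$\int_0^t|u|=O(\eta). \tag{11}$$

We also have $\operatorname{osc}_{[0,1]}E\le2\eta+\operatorname{osc}_{[0,1]}F$. In the time unit $1/\mu$, the frequencies are bounded. Apply Lemma 2(b) on each subinterval of $[0,1]$ of length $1/\mu$, to $E$ minus its value at an endpoint. This gives
$$\mu^{-1}\|u\|_{[0,1]}\le C\Big(\eta+\int_{I_q}|u|\Big). \tag{12}$$
The right side tends to zero by (3).

**Part 5: Comparing pulses.** Call a flip *visible* if it stays within $O(1/\mu)$ of $[0,1]$. We may assume that, for every other flip, $\mu$ times its distance from $[0,1]$ tends to infinity.

In the attitude case, (12) gives $\|u\|_{[0,1]}=o(\mu)$. A visible pulse has size at least $c\mu$ somewhere in $[0,1]$. Hence each visible flip of either motion has a unique *partner*, namely a flip of the other motion within $O(1/\mu)$ of it. Since the spacings are bounded below, consecutive visible flips have consecutive partners.

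We shall split $u=u_0+u_1+u_*$. Each $u_i$, $i=0,1$, has an anchor $s_i\in[0,1]$, which is $0$, $1$ or a flip, and $\mu|s_0-s_1|\to\infty$. Choose intervals $I_i\subset[0,1]$ of length $1/\mu$ containing $s_i$, and set
$$\gamma_i=\mu^{-1}\|u_i\|_{I_i},\qquad\gamma=\gamma_0+\gamma_1 .$$
The splitting will satisfy
$$|u_i(s)|\le C\mu\gamma_ie^{-c\mu|s-s_i|},\qquad 0\le s\le2, \tag{13}$$
$$\mu^{-1}\|u_*\|_{I_0\cup I_1}+\int_{I_q}|u_*|\le o(\gamma)+O(\eta),\qquad \int_0^t|u_*|=O(\gamma+\eta). \tag{14}$$
Inserting (13) and (14) in (12) gives $\gamma\le o(\gamma)+O(\eta)$. Thus $\gamma=O(\eta)$, and (11) follows.

We construct the splitting first for the attitude.

*At least two visible flips.* Label two consecutive visible flips $t_0,t_1$, and their partners $\tilde t_0,\tilde t_1$. Let $s_i$ be the point of $[0,1]$ nearest to $t_i$, and let $u_i$ be the difference of the pulses at $t_i$ and $\tilde t_i$.

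Lemma 6, in the variable $x=\mu(s-s_i)$, gives (13) and
$$|\tilde\mu/\mu-1|+\mu|t_i-\tilde t_i|+|b_i-\tilde b_i|\le C\gamma,\qquad i=0,1 .$$
Two consecutive pulses determine the whole train (3). So the same bound holds for the $j$-th pair of pulses, with right side $C(1+|j|)\gamma$.

For $s\in[0,2]$ we have $1+|j|\le C(1+|s-t_j|)$, and also $\gamma=O(1)$. Any $t'$ between $t_j$ and $\tilde t_j$ therefore satisfies $\mu|s-t'|\ge\frac12\mu|s-t_j|-C$. The mean value theorem in the pulse parameters gives
$$|u_*(s)|\le C\mu\gamma\sum_{j\ne0,1}(1+|j|)\,e^{-c\mu|s-t_j|},\qquad 0\le s\le2 .$$
These flips are at distance at least $c$ from $I_0\cup I_1\cup I_q$, so (14) holds.

*At most one visible flip.* Now neither motion is settled. The pulses of $R$ centered after $1$ sum to at most $C\mu\varepsilon e^{-\mu(t-s)}$ on $[0,t]$. None of their flips is visible, because $\varepsilon\to0$.

If $\tau<\infty$, then $t_*-t\le\tau$, and so $e^{-\mu\tau}\le\varepsilon$. Hence the pulses centered at or before $-\tau+O(1/\mu)$ sum to at most $C\mu\varepsilon e^{-\mu s}$ for $s\ge0$. The same statements hold for $\tilde R$. Any $u_*$ made of these two kinds of pulses satisfies (14).

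Let $t'$ and $\tilde t'$ be the last flips not exceeding $1$. A pulse that does not exist is counted as zero. By the partner property there are two possibilities.

- Both $\mu t'$ and $\mu\tilde t'$ tend to $+\infty$, and $t',\tilde t'$ are partners. Let $u_1$ be the difference of their pulses, with $s_1=t'$. Let $u_0$ be the difference of the two preceding pulses, whose centers are negative, with $s_0=0$.
- Both $\mu t'$ and $\mu\tilde t'$ are bounded above, where they exist. Let $u_0$ be the difference of their pulses, with $s_0=0$. Put $u_1=0$ and $s_1=1$.

In either case Lemma 6 gives (13), and all remaining pulses are of the two kinds above.

For $f$, use the same splitting for the single train $w\times a$. Then (13) is immediate. With two visible flips, $|b_j\times a|\le C\gamma$ for every $j$, which gives (14). With at most one, (14) follows as before from $|a|\le2$. This proves (11) in all cases. $\square$

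### C. Error over an arbitrary horizon

**Theorem 1** (*Two-motion inequality*). There are absolute constants $C,m,\kappa$ with the following property. Let $g,\tilde g$ be any free motions, let $0<T\le t$, and suppose that $D(T)\le\delta$.

1. We have $D(t)\le C(t/T)^m\big(\varrho(g)+\varrho(\tilde g)\big)$.
2. If both motions are settled on $[0,T]$, then
$$D(t)\le C\delta\Big(\frac tT\Big)^2,\qquad \|R-\tilde R\|_{[0,t]}\le C\delta\,\frac tT\min\Big\{\frac tT,\chi,\tilde\chi\Big\}.$$

*Proof.* For item 1, put $q=\ln(2C_0)>1$, $m=q/\ln2$ and $\kappa=q^2$. For a parameter $\lambda\ge0$, advance from $T_0=T$ to $t$ by the steps
$$T_{i+1}=\min\{t,\ 2T_i,\ T_i+1/\lambda\}.$$
The number $N_i$ of steps from $T_i$ to $t$ is at most $1+\log_2(t/T)+\lambda(t-T_i)$. Hence
$$C_0^{N_i}\le2^{-N_i}e^q\,(t/T)^m\,e^{q\lambda(t-T_i)}. \tag{15}$$
Let $\varepsilon_i$ be the value of $\varepsilon^\circ$ for the step from $T_i$ to $T_{i+1}$. Proposition 1 gives
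$$D(t)\le C_0^{N_0}\delta+\sum_iC_0^{N_{i+1}+1}(\varepsilon_i+\tilde\varepsilon_i).$$

If $\mu\le\lambda$, every $\varepsilon_i$ vanishes. In all cases, $\varepsilon_i\le\varepsilon e^{-\mu(t-T_{i+1})}$. Indeed, if $t_*=\infty$, both sides vanish. If $T_i<t_*<\infty$, the pending flip is unchanged. If $t_*\le T_i$, the right side is at least $1$.

If $\mu\ge q\lambda$, then (15) shows that the terms with $\varepsilon_i$ sum to at most $C(t/T)^m\varepsilon$. Consequently, provided that each of the two rates is at most $\lambda$ or at least $q\lambda$,
$$D(t)\le C(t/T)^m\big(\delta e^{q\lambda(t-T)}+\varepsilon\,\mathbf 1_{\mu>\lambda}+\tilde\varepsilon\,\mathbf 1_{\tilde\mu>\lambda}\big).$$

We may assume that $\mu\le\tilde\mu$. Choose $\lambda$ according to which terms attain the minimum in (7).

- If $\varrho(\tilde g)$ equals its first term, take $\lambda=\tilde\mu$.
- If both risks equal their second terms, take $\lambda=0$.
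- Otherwise $\varrho(g)$ equals its first term and $\varrho(\tilde g)$ its second. Take $\lambda=\tilde\mu$ if $\tilde\mu\le q\mu$, and $\lambda=\mu$ if not.

Each choice gives item 1.

For item 2, settled motions remain settled on longer intervals. Three applications of Proposition 1 give $D(8T)\le C_0^3\delta$. Both angular velocities have a period of at most $2T$. Apply Lemma 5(b), (c) with $8T$ as the unit of time, and use (8). The roles of the two motions can be exchanged, which gives both $\chi$ and $\tilde\chi$. $\square$

### D. Prediction error

**Theorem 2** (*Main result*). There are absolute constants $C,m$ with the following property. Let $g$ be a free motion, measured as in (6) under Assumption 1, and let $t\ge T$. The motion $\hat g$ of sec. IV-A satisfies the following bounds throughout $[0,t]$.

1. In all cases,
$$d(\hat g,g)\le C\Big(\frac tT\Big)^m\min\big\{\delta e^{\kappa\mu(t-T)},\ \delta+\varepsilon\big\}.$$
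2. If $g$ is steady or has two flips in $[0,T]$, then
$$d(\hat g,g)\le C\delta\Big(\frac tT\Big)^2,\qquad|\hat R-R|\le C\delta\,\frac tT\min\Big\{\frac tT,\chi\Big\}.$$
3. Each bound, multiplied by $\bar\omega+1/t$, also holds for the time derivatives of the corresponding attitude and position errors.

Here $\mu$, $\varepsilon$ and $\chi$ belong to the true motion and are not known to the predictor.

*Proof.* The motions $g$ and $\hat g$ differ by at most $2\delta$ at the sampling times. By Lemma 3, they differ by at most $C\delta$ on $[0,T]$. Replacing $\delta$ by $C\delta$ in (7) multiplies a risk by at most $C$.

By construction, $\varrho(\hat g)\le2\varrho(g)$, and $\hat g$ is settled whenever $g$ is. Theorem 1 therefore gives items 1 and 2. Item 3 follows from Lemma 3, applied on subintervals of $[0,t]$ of length $\min\{t,c/\bar\omega\}$. $\square$

**Remark 1.** Let $t\le2T$ and $\delta<1$. For an axisymmetric body, the error is always at most $C\delta$. For a triaxial body, it is at most $C\delta$ unless the first or second flip lies in $\big(T,\ t+\mu^{-1}\ln(1/\delta)\big)$. The constant does not deteriorate near pure spins, symmetric bodies or flat bodies. Nothing is claimed about the inertia of $\hat g$, which may be far from the true one.

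## V. Limits of Prediction

In this section, $r=0$ and the center of mass is at rest at the origin. Only attitudes matter.

### A. Both exceptional flips are unavoidable

Fix a triaxial inertia $J$ and a momentum $L\ne0$, with $|L|/\min J_i\le\bar\omega$. The flip rate on the separatrix is
$$\nu=|L|\sqrt{(J_1^{-1}-J_2^{-1})(J_2^{-1}-J_3^{-1})}.$$

**Theorem 3.** Let $0<\delta<1$, $\ell=\nu^{-1}\ln(4/\delta)$ and $0\le x\le\ell$. Consider any predictor, which may know $J$ and $L$, and any sampling time $T_1>0$. There are a sampling time $T_2>T_1$, a free motion with this $J$ and $L$, and a measurement record with error at most $\delta$, such that:

1. the first two flips occur at $T_1+\ell$ and $T_2+\ell$;
2. for both $i=1$ and $i=2$, the prediction for time $T_i+x$ from the samples in $[0,T_i]$ has attitude error at least $\frac12e^{-\nu(\ell-x)}$.

*Proof.* Let $t_1=T_1+\ell$, $\xi=L/J_2$ and $\phi(s)=2\arctan e^{\nu s}$.

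*First flip.* Two separatrix solutions leave the same steady spin about $e_2$. They differ by the signs of $\omega_1$ and $\omega_3$, so their pulse axes are $\pm b$. For both, $Q(-\infty)$ maps the same vector $J\omega(-\infty)$ to $L$. After one of them is rotated about $L$, they take the form
$$R_\pm(s)=S(s)\exp\big(\pm\phi(s-t_1)b_\times\big),\qquad S(s)=e^{s\xi_\times}Q_0 .$$
On $[0,T_1]$, both are within $\phi(-\ell)\le\delta/2$ of $S$. Give the predictor the samples of $S$. At time $T_1+x$,
$$|R_+-R_-|=2\sin\phi(x-\ell)=2\operatorname{sech}\big(\nu(\ell-x)\big)\ge2e^{-\nu(\ell-x)}. \tag{16}$$
So the error is at least $e^{-\nu(\ell-x)}$ for one of the two motions. Call it $R_{\rm sep}$, and write its axis as $c_1e_1+c_3e_3$.

*Second flip.* Perturb the state of $R_{\rm sep}$ at $t_1$ to either side of the separatrix, keeping $L$ fixed and $\omega_2(t_1)=0$. The spacing depends continuously on the perturbation and tends to infinity as the perturbation vanishes. Hence every large $\tau$ occurs on both sides. As $\tau\to\infty$, the perturbation tends to zero and $\mu\to\nu$.

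On one side $\omega$ circles $e_3$, and on the other it circles $e_1$. By (17) in Lemma 1, the next pulse axes are $\pm b'$, where $b'=c_3e_3-c_1e_1$. By (3) and (5), the two perturbed motions equal
$$R_{\rm sep}(s)\exp\big(\pm\phi(s-t_1-\tau)b'_\times\big)+o(1),$$
uniformly on $[0,t_1+\tau]$.

Take $\tau>t_1$ to be a large multiple of $h$, and put $T_2=T_1+\tau$. Continue the record on $(T_1,T_2]$ with the samples of $R_{\rm sep}$. For both perturbed motions, the whole record has error at most $\delta/2+o(1)$. For both, the first prediction has error at least $e^{-\nu(\ell-x)}-o(1)$. As in (16), the second prediction has error at least $e^{-\nu(\ell-x)}-o(1)$ for one of them. A sufficiently large $\tau$ completes the proof. $\square$

With $x=\ell$, the predictor makes two errors of at least $1/2$ on one motion, however small $\delta$ is. For any $x\in[0,\ell]$ and large $\tau$, the risk of this motion is at most $6e^{-\nu(\ell-x)}$ at both predictions. Thus, if $T_1\ge\ell$, item 1 of Theorem 2 is attained up to an absolute constant.

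### B. The attitude growth law is optimal

**Theorem 4.** There is an absolute $c>0$ with the following property. Let $\chi\ge2$, $t\ge T$ and $\bar\omega T\ge20$. For all sufficiently small $\delta$, there are two free motions, settled on $[0,T]$, with speeds at most $\bar\omega$ and inertia ratios at most $\chi$, such that
$$D(T)\le\delta,\qquad|R(t)-\tilde R(t)|\ge c\,\delta\,\frac tT\min\Big\{\frac tT,\chi\Big\}.$$
Every predictor errs by at least half of this amount on one of them, for some admissible record.

*Proof.* Let $T=1$, $\beta=7/(\chi-1)$ and $\theta=\delta/\beta$. Put $\xi=\beta(e_1+e_3)$ and $\tilde\xi=\xi+\theta e_3$, and define
$$R=e^{s\xi_\times}e^{7se_{3\times}},\qquad\tilde R=e^{s\tilde\xi_\times}e^{(7-\theta)se_{3\times}} .$$
A curve $e^{s\xi_\times}e^{s\Omega e_{3\times}}$ has constant momentum $\xi$ for the inertia $\operatorname{diag}\big(1,1,(1+\Omega/\xi_3)^{-1}\big)$. So both curves are free motions with inertia ratio at most $\chi$. For small $\theta$, their speeds are below $20$ and their flip spacings are below $1/2$.

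Let $U=e^{-s\xi_\times}e^{s\tilde\xi_\times}$, $V=e^{s\theta e_{3\times}}$ and $z(s)=e^{-s\xi_\times}e_3-e_3$. Then
$$|R-\tilde R|=|V^TU-\mathbb I|,\qquad\frac d{ds}(V^TU)=\theta V^Tz_\times U .$$
Since $|z(s)|\le\beta s$, we get $D(1)\le\delta/2$. As $\theta\to0$,
$$|R(t)-\tilde R(t)|=\theta\Big|\int_0^tz\Big|+O(\theta^2).$$
In a complex coordinate on the plane normal to $\xi$, we have $z=(e^{i\sqrt2\beta s}-1)/\sqrt2$. Hence $|\int_0^tz|\ge ct\min\{\beta t,1\}$. The bound follows from $1/\beta\ge\chi/14$.

The exact samples of $R$ are an admissible record for both motions, which gives the last statement. $\square$

## VI. Conclusion

The pose of a torque-free rigid Target can be predicted from sufficiently frequent noisy poses without identifying its inertia. Over an outage as long as the observation, the error stays within an absolute multiple of the noise, except on the approach to the first two flips. No predictor avoids these two exceptions. After them, the attitude error obeys a growth law of optimal order.

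The results have three limitations. The constants, including those of Assumption 1, come from compactness arguments and are not explicit. The predictor is a finite-dimensional but non-convex fit, and no efficient algorithm for it is claimed. External torques are excluded. These are natural subjects for future work.

## Appendix: Useful Properties and Lemmas

A *compact analytic family* is a family of vector-valued functions $f(\cdot,\theta)$, where $f$ is real analytic on $\mathbb R\times\mathbb R^d$ and $\theta$ ranges over a compact set. The inequalities of Lemmas 2 and 4 are homogeneous in $f$. So if $f$ is linear in a group of parameters, that group can be normalized and need not be bounded.

**Lemma 1** (*Pulse form*). The statements (2)–(4) hold. For every $M$, the factors $Q$ of the motions with $\Omega\le M$ lie in one compact analytic family.

*Proof.* For a steady motion, take $\xi=R\omega$. Otherwise take $\xi=L/J_2$, so that
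$$w=\omega-R^T\xi=(1-J_1/J_2)\,\omega_1e_1+(1-J_3/J_2)\,\omega_3e_3 .$$
For an axisymmetric body, say $J_1=J_2$, the component $\omega_3$ is constant and $(\omega_1,\omega_2)$ rotates at the rate $|w|\le|\omega_3|$. This gives the second case.

For a triaxial body, we use Jacobi's solution [16, §37]. After possibly exchanging the labels $1$ and $3$,
$$(\omega_1,\omega_2,\omega_3)=(A_1\operatorname{cn}y,\ A_2\operatorname{sn}y,\ A_3\operatorname{dn}y),\qquad y=\Omega(s-t_0),$$
with modulus $0<k\le1$, where
$$\Omega^2=\frac{(J_3-J_2)(J_3-J_1)}{J_1J_2}A_3^2,\qquad k^2\Omega^2=\frac{(J_2-J_1)(J_3-J_1)}{J_2J_3}A_1^2 .$$
The triangle inequalities give $\Omega\le|A_3|\le\sup|\omega|$. Substitution yields
$$w=\Omega\,\big(k\operatorname{cn}(y)\,c_1e_1+\operatorname{dn}(y)\,c_3e_3\big),\qquad c_1^2=\frac{J_3(J_2-J_1)}{J_2(J_3-J_1)},\quad c_3^2=\frac{J_1(J_3-J_2)}{J_2(J_3-J_1)} .$$
Here $c_1^2+c_3^2=1$, so $|w|\le\Omega$.

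For $k=1$, this is a single pulse with $\mu=\Omega$. For $k<1$, let $K,K'\ge\pi/2$ be the complete elliptic integrals. The classical expansions [12] are
$$\operatorname{dn}y=\frac\pi{2K'}\sum_j\operatorname{sech}\frac{\pi(y-2jK)}{2K'},\qquad k\operatorname{cn}y=\frac\pi{2K'}\sum_j(-1)^j\operatorname{sech}\frac{\pi(y-2jK)}{2K'} .$$
They give (3) with
$$\mu=\frac{\pi\Omega}{2K'},\qquad\tau=\frac{2K}\Omega,\qquad b_j=c_3e_3+(-1)^jc_1e_1 . \tag{17}$$
Thus $\Omega\ge\max\{\mu,\pi/\tau\}$. Setting $y=0$ gives $\Omega=\mu\sum_j\operatorname{sech}(\mu j\tau)$, and comparison with the integral gives $\Omega\le\mu+\pi/\tau$.

Finally, $x=\Omega(k\operatorname{cn}y,\,k\operatorname{sn}y,\,\operatorname{dn}y)$ solves
$$\dot x_1=-x_2x_3,\qquad\dot x_2=x_1x_3,\qquad\dot x_3=-x_1x_2 .$$
All real solutions are global, because $x_1^2+x_2^2$ and $x_2^2+x_3^2$ are conserved. We have $w=x_1n_1+x_3n_3$ with constant vectors $|n_i|\le1$. A constant $w$ corresponds to $x=(0,0,\Omega)$. Hence $Q$ is analytic in $s$ and in the bounded parameters $x(0),n_1,n_3,Q(0)$. $\square$

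**Lemma 2** (*Analytic families*). Fix a compact analytic family and $M\ge1$. For every sufficiently large integer $N$, there are $\ell_0,C>0$ such that the following hold for every member $f$ and every interval $I\subset[-M,M]$ of length $\ell$.

(a) If $\ell\le\ell_0$, then $\max_{j<N}\ell^j\|f^{(j)}\|_I\le C\max_{I_N}|f|$. Here $I_N$ consists of $N$ equally spaced points of $I$, including its endpoints.

(b) If $\ell\ge1/M$, then $\max_{j\le2}\|f^{(j)}\|_{[-M,M]}\le C\|f\|_I$.

*Proof.* The ring of real analytic germs at a point $(s,\theta)$ is Noetherian. So the increasing chain of ideals generated by the components of $f,f',\dots,f^{(j)}$ stabilizes. Near that point, some derivative $f^{(N)}$ is therefore a combination of lower derivatives with analytic matrix coefficients. Differentiation gives such a relation for every larger $N$. By compactness, for all large $N\ge3$,
$$|f^{(N)}|\le C\sum_{j<N}|f^{(j)}|\quad\text{on }[-M,M], \tag{18}$$
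uniformly over the family.

Let $A=\max_{j<N}\ell^j\|f^{(j)}\|_I$, with $\ell\le1$. Lagrange interpolation on $I_N$ and Rolle's theorem, applied to each real component, give
$$A\le C\max_{I_N}|f|+C\ell^N\|f^{(N)}\|_I\le C\max_{I_N}|f|+C\ell A .$$
This proves (a) for small $\ell_0$.

For (b), apply (a) on a subinterval of length $\min\{\ell_0,1/M\}$. Then apply Grönwall's inequality to $(f,\dots,f^{(N-1)})$, using (18). $\square$

**Lemma 3** (*Sampling*). There are absolute constants $N,c,C$ with the following property. Let two free motions have speeds at most $\bar\omega$, and let $\Delta$ be $R-\tilde R$ or $p-\tilde p$. On any interval $I$ of length $\ell\le c/\bar\omega$,
$$\|\Delta\|_I+\ell\|\dot\Delta\|_I\le C\max_{I_N}|\Delta| .$$
In particular, let $n_0=N-1$ and $c_0=c/n_0$. Under Assumption 1, $D(T)\le C\max_{k\le n}d\big(g(kh),\tilde g(kh)\big)$.

*Proof.* Shift $I$ to start at $0$, and use $1/\bar\omega$ as the unit of time. By (4) and $\omega=R^T\xi+w$, we have $\Omega\le1$ and $|\xi|\le2$. Hence $R-\tilde R$ lies in one compact analytic family. So does $p-\tilde p$, after normalizing $(a_0,a_1,r,\tilde r)$. Apply Lemma 2(a). For the last statement, cover $[0,T]$ by blocks of $N$ consecutive samples. $\square$

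**Lemma 4** (*Arbitrary modulation*). Let $F(s)=\sum_{l=1}^{l_0}e^{i\alpha_ls}f_l(s)$, where $l_0$ is fixed, the $f_l$ lie in a fixed compact analytic family, and the $\alpha_l$ are arbitrary real numbers. For every $M\ge1$ there is $C$, independent of the $\alpha_l$, such that
$$\|F\|_{[-M,M]}\le C\|F\|_I$$
for every interval $I\subset[-M,M]$ of length at least $1/M$.

*Proof.* Suppose that a sequence violates the claim. Pass to a subsequence along which each difference $\alpha_l-\alpha_{l'}$ is bounded or tends to $\pm\infty$. Group the frequencies with bounded differences, and write $F=\sum_je^{i\beta_js}F_j$. The $F_j$ lie in a compact analytic family, and $|\beta_j-\beta_{j'}|\to\infty$ for $j\ne j'$.

Let $A=\max_j\|F_j\|_I$. By Lemma 2(b), all $F_j$ and $F_j'$ are $O(A)$ on $[-M,M]$. It follows that $\|F\|_{[-M,M]}\le CA$ and $\sum_j\int_I|F_j|^2\ge cA^2$.

Integration by parts shows that the cross terms in $\int_I|F|^2$ are $o(A^2)$. Hence $\|F\|_I\ge cA$, which is a contradiction. $\square$

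The matrix $e^{s\xi_\times}$ is a combination of $1$ and $e^{\pm i|\xi|s}$ with bounded coefficients. Lemma 4 therefore applies to $R-\tilde R$ and to the function $f$ of (8) whenever the frequencies $\Omega$ involved are bounded, whatever the spins $\xi,\tilde\xi$.

**Lemma 5** (*Periodic motions*). Suppose that $\omega$ has a period of at most $1/3$, and let $\sigma\in(1/6,1/3]$ be a multiple of it. Then $R(s+\sigma)=GR(s)$ for a constant rotation $G$ with $GL=L$. Let $\tilde R$ be the attitude of another free motion. Put $\Delta=R-\tilde R$ and $\delta=\|\Delta\|_{[0,1]}$, and let $t\ge1$.

(a) The function $H(s)=G\tilde R(s)-\tilde R(s+\sigma)$ satisfies $\|H\|_{[0,2/3]}\le2\delta$, and $\|\Delta\|_{[-t,t]}\le\delta+Ct\|H\|_{[-t,t]}$.

(b) If $\tilde\omega$ also has a period of at most $1/3$, then $\|\Delta\|_{[-t,t]}\le C\delta\,t\min\{t,\tilde\chi\}$.

(c) Every $f=a_0+a_1s+Ra$ satisfies $\|f\|_{[-t,t]}\le Ct^2\|f\|_{[0,1]}$.

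*Proof.* The matrix $G=R(s+\sigma)R(s)^T$ has zero derivative, and it fixes $L=RJ\omega$. Item (a) follows by iterating, forward and backward, the identity
$$\Delta(s+\sigma)=G\Delta(s)+H(s).$$
For (c), the function $f(s+\sigma)-Gf(s)$ is affine and is at most $2\|f\|_{[0,1]}$ on $[0,2/3]$. It grows at most linearly, and the same iteration applies.

For (b), define $\tilde\sigma,\tilde G$ in the same way, and write $[X,Y]=XY-YX$. For every integer $j$,
$$H(s+j\tilde\sigma)=\tilde G^jH(s)+[G,\tilde G^j]\tilde R(s). \tag{19}$$
Taking $s=0$ and $j=1$ gives $|[G,\tilde G]|\le4\delta$. Hence $|[G,\tilde G^j]|\le4|j|\delta$.

We claim that also $|[G,\tilde G^j]|\le C\tilde\chi\delta$. If $\tilde L=0$, then $\tilde G=\mathbb I$ and there is nothing to prove. Otherwise let $\varpi=\sup|\tilde\omega|$. We first show that
$$|\tilde\omega(\sigma)-\tilde\omega(0)|\le C\varpi\delta . \tag{20}$$
This is trivial for a steady motion. For a non-steady one, $\varpi\ge\pi/\tilde\tau\ge3\pi$ by (4). The function $H$ is the difference of two attitude motions with speeds at most $\varpi$, so Lemma 3 and (a) give $|\dot H(0)|\le C\varpi\delta$. Now (20) follows from
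$$\dot H(0)=H(0)\tilde\omega(0)_\times+\tilde R(\sigma)\big(\tilde\omega(0)-\tilde\omega(\sigma)\big)_\times .$$

Conservation of momentum gives
$$G\tilde L-\tilde L=H(0)\tilde J\tilde\omega(0)+\tilde R(\sigma)\tilde J\big(\tilde\omega(0)-\tilde\omega(\sigma)\big).$$
Since $|\tilde L|\ge\varpi\min\tilde J_i$, we obtain $|G\tilde L-\tilde L|\le C\tilde\chi\delta|\tilde L|$. Thus $G$ is within $C\tilde\chi\delta$ of a rotation about $\tilde L$. That rotation commutes with every $\tilde G^j$, which proves the claim.

By (19), $\|H\|_{[-t,t]}\le C\delta\min\{t,\tilde\chi\}$. Item (a) now gives (b). $\square$

**Lemma 6** (*Two pulses*). Let $\Phi(B)=2B/(1+|B|^2)$ for $B\in\mathbb R^3$, so that $\Phi(e^{-x}b)=\operatorname{sech}(x)\,b$ for a unit vector $b$. Consider
$$v(x)=\Phi(e^{-x}B),\qquad\tilde v(x)=\zeta\,\Phi(e^{-\zeta x}\tilde B),$$
with $|B|,|\tilde B|\le M$ and $1/M\le\zeta\le M$. Let $\gamma$ be the supremum of $|v-\tilde v|$ over a unit interval containing $0$. With constants depending only on $M$,
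$$|B-\tilde B|+|B|\,|\zeta-1|\le C\gamma,\qquad|v(x)-\tilde v(x)|\le C\gamma e^{-cx}\quad(x\ge0).$$
If also $|B|,|\tilde B|\ge1/M$, then the rates, centers and axes of the two pulses differ by at most $C\gamma$, and $|v-\tilde v|\le C\gamma e^{-c|x|}$ on all of $\mathbb R$.

*Proof.* Let $u=v-\tilde v$. By Lemma 2(b), $u$ and $u''$ are at most $C\gamma$ on any fixed bounded interval. The pulses satisfy $v''=(1-2|v|^2)v$ and $\tilde v''=(\zeta^2-2|\tilde v|^2)\tilde v$. Hence
$$(1-\zeta^2)v=u''-\zeta^2u+2\big(|v|^2v-|\tilde v|^2\tilde v\big).$$
Evaluation at $x=0$ gives $|B|\,|\zeta-1|\le C\gamma$. The mean value theorem in $\zeta$ then gives
$$|v(x)-\zeta\Phi(e^{-\zeta x}B)|\le C\gamma e^{-cx},\qquad x\ge0. \tag{21}$$

At $x=M\ln(2M)$, both $e^{-\zeta x}B$ and $e^{-\zeta x}\tilde B$ lie in the ball of radius $1/2$. There $\Phi$ has the Lipschitz inverse $y\mapsto y/(1+\sqrt{1-|y|^2})$. By (21) and the bound on $u$, we get $|B-\tilde B|\le C\gamma$. Together with (21), this gives the decay for $x\ge0$.

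Finally, suppose that $|B|,|\tilde B|\ge1/M$. Then $|\zeta-1|\le C\gamma$. The centers $\ln|B|$ and $\zeta^{-1}\ln|\tilde B|$ differ by at most $C\gamma$, and so do the axes $B/|B|$ and $\tilde B/|\tilde B|$. The mean value theorem in these parameters gives the two-sided bound. $\square$
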